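\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blockdiag}{blockdiag}

\title[Oblique inverses of the ADRT by generating functions]{A generating-function proof for the oblique inverses of the approximate discrete Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
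\begin{abstract}
Rim recently constructed explicit left inverses of the approximate discrete
Radon transform (ADRT) of an $N\times N$ image. They are exact whenever an
associated frame operator is invertible. We derive this theorem, for all filters
at once, from one change of summation index in a generating function. For
positive filters, invertibility follows from the fact that a nonzero polynomial
of degree below $N$ cannot have $N$ roots. No cyclic transform or earlier
inversion formula is needed. We also recover the operation counts for Chebyshev
filters, given a positive interval containing the spectrum of the frame operator.
An independent appendix shows that the explicit spectral bounds proposed for
these filters fail for all sufficiently large $N$.
\end{abstract}
\maketitle

\section{Introduction}

The ADRT \cite{Gotz96,Brady98} is the linear map $R$ that sums an $N\times N$
image, $N=2^n$, along recursively defined digital lines in four quadrants of
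directions. Data in its range can be inverted exactly in $\cO(N^2\log N)$
operations \cite{Rim20}, with $\log=\log_2$. For general data, Rim \cite{Rim26}
filters each quadrant at each offset frequency and then recombines the quadrants
by inverting a frame operator. His main theorem \cite[Thm.~4.1]{Rim26} says that
the result is an exact left inverse of $R$, provided that the frame operator is
invertible. Its companion \cite[Thm.~5.2]{Rim26} treats polynomial filters and
counts the operations. This note gives self-contained proofs of both, with the
scope described below.

\subsubsection*{Relation to earlier work.}
The only earlier proof we know is that of \cite{Rim26}. Its final step is short,
but it rests on a chain of preparations. One introduces a second, cyclic transform
on a torus, checks that no line through the padded image wraps around,
block-diagonalizes the cyclic transform, and applies an identity for
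pseudo-inverses. Invertibility of the frame operator is then deduced from the
injectivity theorem of \cite{Rim20}. We work with $R$ itself and view the columns
of the image and of the data as Laurent polynomials. The chain then reduces to the
substitution \eqref{eq:key}, and invertibility to a count of roots.

The construction, and the observation that any filter may be used, belong to
\cite{Rim26}. So does the content of Lemma~\ref{lem:butterfly}, which we reprove.
Generating polynomials for line sums are standard in discrete tomography
\cite{HT01}, and frequency-by-frequency inversion of a discrete Radon transform
appears in \cite{Beylkin87}. The Chebyshev estimate in Section~\ref{sec:poly} is
classical \cite{GolubVarga61,Saad}, and we sum the degrees as in \cite{Rim26}.
Our simplification concerns exactness and invertibility.

The results are as follows.
\begin{enumerate}
\item[(i)] Every filter with invertible frame operator gives an exact left
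inverse and an oblique projector onto the range (Theorem~\ref{thm:main}). The
number $L$ of frequencies may be any integer above $N$, whereas \cite{Rim26}
takes $L\ge2N$.
\item[(ii)] A nonnegative filter has a positive definite frame operator as soon as
it is positive on the spectra at $N$ nonzero frequencies
(Proposition~\ref{prop:pos}).
\item[(iii)] The Chebyshev filters satisfy the error bounds and operation counts
of \cite[Thm.~5.2]{Rim26}. The count for the full inverse assumes a known positive
interval containing the spectrum of the frame operator (Theorem~\ref{thm:fast}).
\end{enumerate}

\subsubsection*{Notes on scope.}
Theorem~4.1 of \cite{Rim26} is proved in full. The statement of
\cite[Thm.~5.2(iv)]{Rim26} contains two side assertions that its proof does not
address. One is an approximate formula for the condition number of the frame
operator, supported by experiments. The other is a setup cost, which in the
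algorithm includes estimating the spectrum of that operator. We prove neither.
Nor do we claim the constant noise amplification or the total cost in terms of
$\sigma_{\min}(R)$, both of which rest on numerical evidence in \cite{Rim26}.

Section~\ref{sec:prelim} defines the operators, Section~\ref{sec:oblique} proves
(i) and (ii), and Section~\ref{sec:poly} proves (iii). Section~\ref{sec:disc}
comments on the hypotheses. Appendix~\ref{app:bounds}, on which nothing else
depends, answers negatively a question of \cite[\S5.1]{Rim26}.

\section{Notation and preliminaries}\label{sec:prelim}

Let $N=2^n\ge2$ and $[m]=\{0,\dots,m-1\}$. Scalars are complex. Norms are Euclidean
for vectors and spectral for matrices, and $A^+$ is the Moore--Penrose inverse
of $A$.

\subsection{Digital lines and the ADRT}
The digital line of offset $h\in\ZZ$ and slope $s\in[N]$ is
$\{(h+\delta_s(t),t):t\in[N]\}$. Here $\delta=\delta^n$ is defined by
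$\delta^0_0(0)=0$ and
\begin{equation}\label{eq:delta}
\delta^n_{2s+e}\big(t+f\tfrac N2\big)=\delta^{n-1}_s(t)+f\,(s+e),
\qquad s,t\in[\tfrac N2],\quad e,f\in\{0,1\}.
\end{equation}
By induction, $0\le\delta_s(t)\le s$. For an image $x\in\CC^{N\times N}$, let
$x_1,\dots,x_4$ be the images whose $(i,j)$ entries are
\[
x(j,N-1-i),\qquad x(N-1-i,j),\qquad x(i,j),\qquad x(N-1-j,N-1-i),
\]
extended by zero to all rows $i\in\ZZ$. The ADRT is
\begin{equation}\label{eq:R}
(Rx)_q(h,s)=\sum_{t\in[N]}x_q\big(h+\delta_s(t),t\big),\qquad q=1,\dots,4.
\end{equation}
This vanishes unless $-s\le h<N$. The data space consists of all
$b=(b_1,\dots,b_4)$ with that support.

\subsection{The filtered operators}
For an array $g$ on $\ZZ\times[N]$ with finite support and for $z\ne0$, put
\[
\hat g(z)=\sum_{h\in\ZZ}g(h,\cdot)\,z^{-h}\in\CC^N,
\qquad A(z)=\big(z^{\delta_s(t)}\big)_{s,t\in[N]} .
\]
Fix an integer $L>N$. For $k\in[L]$ let $z_k=e^{2\pi\mathrm ik/L}$, $A_k=A(z_k)$ and
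$M_k=A_k^*A_k$. Define evaluation maps on images and on data by
\[
X_{qk}\,x=L^{-1/2}\,\hat x_q(z_k),\qquad Y_{qk}\,b=L^{-1/2}\,\hat b_q(z_k).
\]
A \emph{filter} is a family $r=(r_k)_{k\in[L]}$ of real functions on $[0,\infty)$.
Its \emph{back-projection} and its Hermitian \emph{frame operator} are
\begin{equation}\label{eq:BG}
B_r=\sum_{q,k}X_{qk}^*\,r_k(M_k)A_k^*\,Y_{qk},\qquad
G_r=\sum_{q,k}X_{qk}^*\,r_k(M_k)M_k\,X_{qk}.
\end{equation}
For $\theta>0$, let $P_k$ be the spectral projector of $M_k$ for the interval
$[\theta,\infty)$, and set
\begin{equation}\label{eq:theta}
B_\theta=\sum_{q,k}X_{qk}^*\,P_kA_k^+\,Y_{qk},\qquad
G_\theta=\sum_{q,k}X_{qk}^*\,P_k\,X_{qk}.
\end{equation}

\begin{remark}[The notation of \cite{Rim26}]\label{rem:dict}
These are the operators of \cite{Rim26} with the matrix products written out.
There $E$ pads an image to the $L\times L$ torus, and $\iota$ reads the offsets of
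the data modulo $L$. The map $T_q$ takes the torus to an $L\times N$ strip, with
$T_qT_q^\top=\Id$ and $T_qEx=x_q$. Writing
$[K]=\mathrm{DFT}^{-1}\blockdiag(K_k)\,\mathrm{DFT}$, the definitions read
$\Phi_q=T_q^\top[P]T_q$, $\cR_q^+=T_q^\top[A^+]$ and $F=\sum_q\Phi_q$. The unitary
map $L^{-1/2}\mathrm{DFT}$ sends $T_qEx$ and $\iota b_q$ to the arrays with rows
$X_{qk}x$ and $Y_{qk}b$. Hence
\[
E^\top FE=G_\theta,\qquad E^\top\sum_q\Phi_q\cR_q^+\iota=B_\theta .
\]
In the same way $E^\top F_rE=G_r$ and $E^\top\sum_qr(M_q)\cR_q^\top\iota=B_r$.
\end{remark}

\section{Oblique inverses}\label{sec:oblique}

\subsection{Exactness}

\begin{theorem}[Explicit oblique inverse]\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(i)] Every filter satisfies $B_rR=G_r$. If $G_r$ is invertible, then
$\cL_r:=G_r^{-1}B_r$ satisfies $\cL_rR=\Id$, and $R\cL_r$ is the projector onto
$\rg R$ along $\ker B_r$.
\item[(ii)] The pair $B_\theta,G_\theta$ is the case in which $r_k(\lambda)=1/\lambda$
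for $\lambda\ge\theta$ and $r_k(\lambda)=0$ otherwise. Explicitly,
$P_kA_k^+=\sum_{\lambda_j\ge\theta}\lambda_j^{-1}v_jv_j^*A_k^*$, where
$(\lambda_j,v_j)$ are orthonormal eigenpairs of $M_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Multiply \eqref{eq:R} by $z^{-h}$, sum over $h\in\ZZ$, and substitute
$i=h+\delta_s(t)$:
\begin{equation}\label{eq:key}
\sum_h(Rx)_q(h,s)\,z^{-h}=\sum_tz^{\delta_s(t)}\sum_ix_q(i,t)\,z^{-i}.
\end{equation}
At $z=z_k$ this reads $Y_{qk}R=A_kX_{qk}$, so \eqref{eq:BG} gives $B_rR=G_r$.
Thus $\cL_rR=\Id$, which makes $R\cL_r$ idempotent with range $\rg R$ and kernel
$\ker\cL_r=\ker B_r$.

(ii) If $A_k=\sum_j\sigma_ju_jv_j^*$ is a singular value decomposition, then
$P_kA_k^+$ and $r_k(M_k)A_k^*$ both equal
$\sum_{\sigma_j^2\ge\theta}\sigma_j^{-1}v_ju_j^*$. Also $r_k(M_k)M_k=P_k$.
\end{proof}

In view of Remark~\ref{rem:dict}, this proves \cite[Thm.~4.1]{Rim26}.

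\begin{remark}[The kernel]
Since $r_k(M_k)A_k^*=A_k^*r_k(A_kA_k^*)$, identity \eqref{eq:key} also gives
\[
B_r=R^*W,\qquad \cL_r=(R^*WR)^{-1}R^*W,\qquad
W:=\sum_{q,k}Y_{qk}^*\,r_k(A_kA_k^*)\,Y_{qk}.
\]
For $r\ge0$ this is weighted least squares, and $R\cL_r$ is a projection under a
seminorm in the sense of \cite{MitraRao74}. Its kernel is the orthogonal complement
of $W\rg R$. For the threshold filter, $W$ involves only the singular vectors $u_j$
with $\sigma_j^2\ge\theta$. This makes precise the description of the kernel in
\cite{Rim26} as complementary to the stable subspaces.
\end{remark}

\subsection{Invertibility of the frame operator}
So far nothing about the integers $\delta_s(t)$ has been used, apart from the
support of the data. The recursion \eqref{eq:delta} enters through one lemma.

\begin{lemma}[Butterfly]\label{lem:butterfly}
Let $|z|=1$. Then $A(z)$ and $A(z)^*$ can be applied in $\cO(N\log N)$ operations,
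and $A(z)^*A(z)\succeq(2-|1+z|)^n\,\Id$. In particular $M_k$ is positive definite
for $k\ne0$.
\end{lemma}
\begin{proof}
Let $A'$ be the corresponding matrix for $n-1$, and split a vector into halves
$u,v$. By \eqref{eq:delta}, the entries $2s$ and $2s+1$ of its image under $A(z)$
are $a+c$ and $a+zc$, where $a=(A'u)(s)$ and $c=z^s(A'v)(s)$. Thus $A(z)$ consists
of two copies of $A'$ followed by a matrix with $2N$ nonzero entries, which gives
both operation counts. Moreover
\[
|a+c|^2+|a+zc|^2=2|a|^2+2|c|^2+2\operatorname{Re}\big((1+z)\bar ac\big)
\ge(2-|1+z|)\big(|a|^2+|c|^2\big).
\]
Sum over $s$ and use induction on $n$.
\end{proof}

\begin{proposition}\label{prop:pos}
Suppose that $r_k\ge0$ on $\spec M_k$ for every $k$, and that $r_k>0$ on
$\spec M_k$ for at least $N$ indices $k\ne0$. Then $G_r$ is positive definite.
\end{proposition}
\begin{proof}
All the matrices $r_k(M_k)M_k$ in \eqref{eq:BG} are positive semidefinite, and at
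least $N$ of them are definite. So $x^*G_rx\ge0$, and equality forces
$\hat x_3(z_k)=0$ for $N$ values of $k$. Each entry of $\hat x_3(z)$ is a polynomial
in $z^{-1}$ of degree less than $N$, whose coefficients form a column of $x$.
Hence equality forces $x=0$.
\end{proof}

The proposition covers the two cases given in \cite[\S4.2]{Rim26}: the Tikhonov
filter $(\lambda+\tau)^{-1}$ with $\tau>0$, and thresholds up to the least nonzero
eigenvalue of the $M_k$. If $L\ge2N$, it also covers every $\theta\le(2-\sqrt2)^n$,
because at least $N$ of the $z_k$ have $\operatorname{Re}z_k\le0$ and hence
$|1+z_k|\le\sqrt2$. The injectivity of $R$ is now a consequence of $B_rR=G_r$.

\section{Polynomial filters and their cost}\label{sec:poly}

From now on $L=2N$, and $\omega_k=\pi\min(k,L-k)/N$ is the absolute value of the
$k$th frequency. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d\ge1$.
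For $0<\alpha<\beta$, define the polynomial $c_d$ of the interval $[\alpha,\beta]$ by
\[
1-\mu\,c_d(\mu)=\mathsf T_d\Big(\frac{\beta+\alpha-2\mu}{\beta-\alpha}\Big)\Big/
\mathsf T_d\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big).
\]
The three-term recurrence for $\mathsf T_d$ computes $c_d(H)y$ in $d$ steps. Each
step uses one product with $H$ and a bounded number of vector operations; this is
the Chebyshev semi-iteration \cite{GolubVarga61,Saad}. We have
$\frac{\beta+\alpha}{\beta-\alpha}=\cosh u$ with
$u=2\operatorname{artanh}\sqrt{\alpha/\beta}\ge2\sqrt{\alpha/\beta}$. Since
$\mathsf T_d(\cosh u)=\cosh du$ and $|\mathsf T_d|\le1$ on $[-1,1]$,
\begin{equation}\label{eq:cheb}
|1-\mu\,c_d(\mu)|\le\frac1{\cosh\big(2d\sqrt{\alpha/\beta}\,\big)}
\qquad(\alpha\le\mu\le\beta).
\end{equation}
The right side is always less than $1$. It is at most $\varepsilon$ once
$d\ge\frac12\sqrt{\beta/\alpha}\,\ln(2/\varepsilon)$.

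\begin{definition}[Chebyshev filter]
Given $\tau>0$, numbers $\Lambda_k>0$ and integers $d_k\ge1$, put
$p_k(\lambda)=c_{d_k}(\lambda+\tau)$, where $c_{d_k}$ belongs to the interval
$[\tau,\tau+\Lambda_k]$. The \emph{explicit choice} of \cite{Rim26} is
\begin{equation}\label{eq:Lambda}
\Lambda_0=N^2,\qquad
\Lambda_k=\min\big\{N^2,\ 2N(1+\log N)/\omega_k\big\}\quad(k\ne0).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:fast}
Let $0<\varepsilon,\varepsilon_{\rm in}<1$.
\begin{enumerate}
\item[(i)] If $G_p$ is invertible, then $\cL_pR=\Id$. If
$\Lambda_k\ge\lambda_{\max}(M_k)$ for all $k$, then $G_p$ is positive definite,
whatever the $d_k\ge1$.
\item[(ii)] Each of $B_p$ and $G_p$ can be applied in
$\cO\big(N\log N\sum_kd_k\big)$ operations.
\item[(iii)] If $d_k\ge\frac12\sqrt{1+\Lambda_k/\tau}\,\ln(2/\varepsilon_{\rm in})$, then
$|p_k(\lambda)-(\lambda+\tau)^{-1}|\le\varepsilon_{\rm in}/\tau$ on $[0,\Lambda_k]$.
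The same bound holds for $\|p_k(M_k)-(M_k+\tau)^{-1}\|$ if also
$\Lambda_k\ge\lambda_{\max}(M_k)$. If $\tau=cN$, $\Lambda_0=N^2$ and
$\Lambda_k\le CN/\omega_k$ for $k\ne0$, the least such degrees satisfy
\[
\sum_kd_k\le2N+\Big(N+\tfrac12\sqrt{N/c}+2N\sqrt{C/(\pi c)}\Big)
\ln\frac2{\varepsilon_{\rm in}} .
\]
This is $\cO\big(N\sqrt{C/c}\,\log(2/\varepsilon_{\rm in})\big)$ for $C\ge\max\{1,c\}$.
For fixed $c$ and the choice \eqref{eq:Lambda}, the cost in \textup{(ii)} is
$\cO\big(N^2\log^{3/2}N\,\log(2/\varepsilon_{\rm in})\big)$.
\item[(iv)] Keep these last choices, and suppose that $\spec G_p\subset[\alpha,\beta]$
with $0<\alpha<\beta$. Let
$D=\lceil\frac12\sqrt{\beta/\alpha}\,\ln(2/\varepsilon)\rceil$, and let $c_D$ belong to
$[\alpha,\beta]$. Then for all data $b$ the vector $c_D(G_p)B_pb$ is within
$\varepsilon\|\cL_pb\|$ of $\cL_pb$, and it is computed in
\[
\cO\Big(N^2\log^{3/2}N\,\sqrt{\beta/\alpha}\,
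\log\frac2{\varepsilon_{\rm in}}\log\frac2\varepsilon\Big)
\]
operations. Given $\alpha$ and $\beta$, all degrees are found in $\cO(N)$
operations, independently of $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:cheb}, $p_k>0$ on $[0,\Lambda_k]$. Apply Theorem~\ref{thm:main} and
Proposition~\ref{prop:pos}.

(ii) In \eqref{eq:BG}, all the maps $X_{qk}$, $Y_{qk}$ and $X_{qk}^*$ together take
$\cO(N)$ fast Fourier transforms of length $2N$. The middle factor at $(q,k)$ takes
$\cO(d_k)$ products with $A_k$ and $A_k^*$. Now use Lemma~\ref{lem:butterfly} and
$\sum_kd_k\ge2N$.

(iii) Dividing \eqref{eq:cheb} by $\mu=\lambda+\tau\ge\tau$ gives the scalar error
bound, and the spectral theorem gives the matrix bound. The least degrees satisfy
$d_k\le1+\frac12\big(1+\sqrt{\Lambda_k/\tau}\,\big)\ln(2/\varepsilon_{\rm in})$. Sum
this over $k$, using
\begin{equation}\label{eq:sum}
\sum_{k\ne0}\omega_k^{-1/2}\le2\sum_{m=1}^N\sqrt{\frac N{\pi m}}\le\frac{4N}{\sqrt\pi}.
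\end{equation}
For \eqref{eq:Lambda}, take $C=2(1+\log N)$.

(iv) The error is $\big(\Id-G_pc_D(G_p)\big)\cL_pb$, which \eqref{eq:cheb} bounds as
claimed. The computation applies $B_p$ once and $G_p$ at most $D$ times. Each of
the $2N+1$ degrees is given by a formula.
\end{proof}

Taking $\beta/\alpha$ within a constant factor of the condition number of $G_p$
gives the operation count in \cite[Thm.~5.2(iv)]{Rim26}.

\section{Discussion}\label{sec:disc}
Exactness uses only that the transform is a sum of integer shifts of columns, so
Theorem~\ref{thm:main} holds for any family of digitized lines of that form. The
dyadic recursion is needed for speed and for the nonsingularity of $A(z)$ when
$z\ne1$. Some invertibility hypothesis is necessary, since $\operatorname{tr}M_k=N^2$
gives $G_\theta=0$ for $\theta>N^2$.

The hypothesis $\Lambda_k\ge\lambda_{\max}(M_k)$ also needs care. The choice
\eqref{eq:Lambda} is reported in \cite[\S5.1]{Rim26} to satisfy it for $N\le512$,
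and the general case is left open there. Appendix~\ref{app:bounds} shows that it
fails for large $N$. The operation count in Theorem~\ref{thm:fast}(iii) is
unaffected, but for such $N$ part (i) no longer supplies the positivity assumed in
part (iv). We do not know whether some valid choice of the $\Lambda_k$ achieves the
same degree sum.

\appendix
\section{Failure of the explicit spectral bounds}\label{app:bounds}

\begin{proposition}
Let $L=2N$ and $\gamma=\log\frac{7+\sqrt3}8=0.126\ldots$\,. If
$\lambda_{\max}(M_k)\le CN/\omega_k$ for all $k\ne0$, then
$C\ge c_0N^\gamma/\log^2N$ with an absolute constant $c_0>0$. Consequently, for
every sufficiently large $N$, the choice \eqref{eq:Lambda} has
$\Lambda_k<\lambda_{\max}(M_k)$ for some $k$.
\end{proposition}
\begin{proof}
Let $\zeta=e^{2\pi\mathrm i/3}$. Following the proof of \cite[Lemma~5.3]{Rim26},
consider the twisted Gram matrices
\[
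H^n_j=A(\zeta)^*\diag(\zeta^{js})_{s\in[N]}\,A(\zeta),\qquad j\in\ZZ/3\ZZ .
\]
Split the rows and columns into halves indexed by $f,f'\in\{0,1\}$. Inserting
\eqref{eq:delta} and summing over $e$ shows that the $(f,f')$ block of $H^n_j$ is
$(1+\zeta^{j+f'-f})\,H^{n-1}_{2j+f'-f}$. Let $u_n$ be the squared Frobenius norm of
$H^n_0$, and $v_n$ that of $H^n_1$ and of its adjoint $H^n_{-1}$. Since
$|1+\zeta^{\pm1}|=1$,
\[
\begin{pmatrix}u_n\\v_n\end{pmatrix}=\begin{pmatrix}8&2\\1&6\end{pmatrix}
\begin{pmatrix}u_{n-1}\\v_{n-1}\end{pmatrix},\qquad u_0=v_0=1 .
\]
This positive matrix has the eigenvalue $7+\sqrt3$, with eigenvector
$(1,\frac{\sqrt3-1}2)$, which is entrywise at most $(1,1)$. Hence
$u_n\ge(7+\sqrt3)^n$. As $H^n_0$ is positive semidefinite with trace $4^n$,
\begin{equation}\label{eq:lower}
\|A(\zeta)\|^2=\lambda_{\max}(H^n_0)\ge u_n/4^n\ge N^{1+\gamma}.
\end{equation}

The entries of $A(z)$ are polynomials of degree less than $L$, so interpolation at
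the $z_k$ gives
\[
A(\zeta)=\sum_k\ell_kA_k,\qquad \ell_k=\frac1L\sum_{m\in[L]}(\zeta/z_k)^m,\qquad
|\ell_k|\le\min\Big\{1,\frac1{N|\zeta-z_k|}\Big\}.
\]
The $z_k$ are equally spaced, so $\sum_k|\ell_k|=\cO(\log N)$. For
$\omega_k\ge\pi/2$ the hypothesis gives $\|A_k\|\le\sqrt{CN}$. For $\omega_k<\pi/2$
we have $|\zeta-z_k|>\frac12$, and so $|\ell_k|\le2/N$. With $\|A_0\|=N$ and
\eqref{eq:sum}, we obtain
\[
\|A(\zeta)\|\le\sqrt{CN}\sum_k|\ell_k|+\frac2N\Big(N+\sqrt{CN}\,\frac{4N}{\sqrt\pi}\Big)
=\cO\big(\sqrt{CN}\,\log N\big).
\]
The last step uses $C\ge\pi$, which follows from the hypothesis at $k=N$ and
$\operatorname{tr}M_N=N^2$. Comparison with \eqref{eq:lower} proves the bound on $C$.
For large $N$ this bound exceeds $2(1+\log N)$.
\end{proof}

\end{document}
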